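# A Time-Dependent Rational Krylov Approximation to Large Scale Nonautonomous Differential Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a rational Krylov method for the equation $\dot X=AX+XA^T+CC^T-XSX$, $X(0)=ZZ^T$, where $A$, $C$ and $S\ge0$ depend on time and $Z$, $C$ have $p$, $q$ columns. The method integrates only linear differential equations and never cuts the rank. With $k$ shifts it gives a nonnegative lower bound for $X(t)$ of rank at most $p+2kq$, whose residual has rank at most $q$. For uniformly parabolic, stabilizable and detectable problems with coefficients analytic in a strip around the time axis, we prove the error bound $Ke^{-c\sqrt k}$. The constants depend neither on the dimension nor on time, the shifts do not depend on the problem, and $A(t)$ may be unstable. If $A$ and $S$ are only measurable and $C$ is Hölder continuous, the bound is $Kk^{-c}$. These bounds assume exact integration of the linear equations; errors in the large ones are treated separately. Up to the value of $c$, no approximation of the same rank does better on these two classes. No time-independent subspace gives dimension-independent convergence.

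## 1. Introduction

Linear quadratic control of a parabolic equation with time-varying coefficients leads to large nonautonomous differential Riccati equations (DREs). So does the stabilization of a nonlinear parabolic equation around a trajectory. After discretization in space, one minimizes
$$\int_0^{t_f}\big(\|\mathsf C(t)\mathsf x\|^2+\|\mathsf u\|^2\big)\,dt+\|Z^T\mathsf x(t_f)\|^2\quad\text{subject to}\quad\dot{\mathsf x}=\mathsf A(t)\mathsf x+\mathsf B(t)\mathsf u .$$
Put $A(t)=\mathsf A(t_f-t)^T$, $B(t)=\mathsf B(t_f-t)$, $C(t)=\mathsf C(t_f-t)^T$, $Q=CC^T$ and $S=BB^T$. The optimal control is $\mathsf u=-\mathsf B^TX(t_f-t)\mathsf x$, where
$$\dot X=F(t,X):=A(t)X+XA(t)^T+Q(t)-XS(t)X,\qquad X(0)=X_0=ZZ^T.\tag{1.1}$$
Here $A(t)\in\mathbb R^{n\times n}$, $Z\in\mathbb R^{n\times p}$ and $C(t)\in\mathbb R^{n\times q}$ with $p,q\ll n$. The rank of $S$ is arbitrary.

For constant coefficients, (1.1) can be projected onto a Krylov subspace [6, 7, 8]. Koskela and Mena [8] proved that their projection preserves positivity, and also monotonicity if the subspace is held fixed. Their error bound is a multiple of $\|tA\|^k/k!$, so it deteriorates under mesh refinement and on long intervals. They name the nonautonomous case as a possible extension.

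That case is currently handled by low rank time stepping [2, 11]. Mancinelli, Palitta and Saak [11] describe the identification of suitable approximation spaces for it as unsolved. Low rank approximability is itself assumed in [2], and an assumption of this kind underlies the analysis of dynamical low rank splitting in [15]. Root-exponential singular value decay is known for autonomous parabolic problems [14, 17], and similar results are expected in the nonautonomous case [17, Remark 6].

We construct approximation spaces for the nonautonomous problem, and a method that uses them. Each shifted linear system of the rational Krylov process is replaced by a shifted linear differential equation, so the subspace moves with time. The Riccati equation is replaced by a small *linear* equation for a Gram matrix.

Our main result, Theorem 4.4, concerns uniformly parabolic, stabilizable and detectable problems with coefficients analytic in a strip. It shows that
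$$p+O\big(q\log^2(1/\varepsilon)\big)$$
solutions of linear systems of differential equations determine $X(t)$ to accuracy $\varepsilon$ for all $t$ at once. The count is independent of the mesh and of the horizon. Unstable systems and Neumann or Robin boundary control are included.

The closest earlier work concerns the algebraic Riccati equation. Our basis recursion is a time-dependent form of low rank ADI [9]. The approximation and its factored residual are modelled on the Riccati ADI iteration [3, 10]. Massoudi, Opmeer and Reis [12] interpreted that iteration through a linear quadratic problem projected onto Takenaka–Malmquist functions, and we use the same viewpoint. Krylov spaces of the operator $A(t)-d/dt$ have appeared in model reduction [16]. The new contributions are the method for (1.1), its uniform error analysis, and the lower bounds.

Section 2 recalls two variational identities. Section 3 presents the method and its structural properties, and Section 4 the a priori bounds. Section 5 treats a posteriori bounds and inexact integration. Section 6 gives lower bounds, and Section 7 concludes. The main theorem is proved in the appendix.

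**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_N^2=v^*Nv$, and $\le$ for the Loewner order. The transpose $A^T$ never involves conjugation. The time interval $\mathcal I$ is $[0,t_f]$ or $[0,\infty)$. For functions on $(0,\infty)$ we use the norms
$$\|f\|_\nu^2=\int_0^\infty e^{2\nu\tau}\|f(\tau)\|^2\,d\tau,\qquad\nu\in\mathbb R .$$

## 2. Preliminaries

In Sections 2, 3 and 5 the coefficients need only be measurable and locally bounded. Then (1.1) has a unique absolutely continuous solution on $\mathcal I$, and $X(t)\ge0$; see [1]. Both lemmas of this section are standard.

### 2.1. The cost identity

For $a\le t$, $\xi\in\mathbb R^n$ and a control $v\in L^2(a,t)$, let
$$-\dot y=A^Ty+Bv,\qquad y(t)=\xi.\tag{2.1}$$

**Lemma 2.1.** *If $Y$ is symmetric and $F(s,Y)-\dot Y=RR^T$ on $[a,t]$, then*
$$y(a)^TY(a)y(a)+\int_a^t\big(\|C^Ty\|^2+\|v\|^2\big)=\xi^TY(t)\xi+\int_a^t\big(\|v+B^TYy\|^2+\|R^Ty\|^2\big).\tag{2.2}$$

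*Proof.* Integrate $\frac d{ds}\,y^TYy=\|C^Ty\|^2+\|v\|^2-\|v+B^TYy\|^2-\|R^Ty\|^2$. ∎

If $R=0$, then $\xi^TY(t)\xi$ is the minimum of the left side. It is attained at $v=-B^TYy$, and we call this $y$ the *optimal trajectory* of $Y$. In particular, $Y(t)$ increases with $Y(a)$ and with $Q$.

### 2.2. Variational representation of the exact solution

Fix $t$. To a pair $w=(z,u)\in\mathbb R^p\times L^2(0,t;\mathbb R^q)$ we associate
$$\dot x_w=Ax_w+Cu,\quad x_w(0)=Zz,\qquad\|w\|_E^2=\|z\|^2+\int_0^t\big(\|u\|^2+\|B^Tx_w\|^2\big).$$

**Lemma 2.2.** *Let $y$ be the optimal trajectory of $X$ with $y(t)=\xi$, and let $w^*=(Z^Ty(0),C^Ty)$. Then $x_{w^*}=Xy$ and $\|w^*\|_E^2=\xi^TX(t)\xi$. For every $w$,*
$$2\xi^Tx_w(t)-\|w\|_E^2=\xi^TX(t)\xi-\|w-w^*\|_E^2.\tag{2.3}$$

*Proof.* By (1.1), the function $x=Xy$ satisfies
$$\dot x=Ax+CC^Ty,\qquad-\dot y=A^Ty-BB^Tx,\tag{2.4}$$
so $x=x_{w^*}$. Hence $\frac d{ds}\,y^Tx_w=(C^Ty)^Tu+x^TSx_w$. Integration gives $\xi^Tx_w(t)=\langle w^*,w\rangle_E$, and both identities follow. ∎

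## 3. A time-dependent Krylov subspace approximation and its structure preserving properties

### 3.1. Time-dependent rational Krylov subspaces

Let $\ell\ge1$ be an integer and $k=2\ell^2$. We use the shifts $\sigma_1,\dots,\sigma_k$ given by
$$\ell\ \text{ repeated }\ell^2\text{ times},\qquad2\ell,\,4\ell,\dots,2^\ell\ell\ \text{ repeated }\ell\text{ times each}.\tag{3.1}$$
The first group resolves the memory of the system. The second resolves the parabolic layers by geometric spacing, an idea that goes back to Newman [13].

Let $\mathcal E$ be the span of the functions $\tau^je^{-\sigma\tau}$, where $\sigma$ is a shift and $j\ge0$ is less than its multiplicity. We also write $f\in\mathcal E$ for vector functions with components in $\mathcal E$.

Put $g_j=\sqrt{2\sigma_j}$. Let $\Lambda$ be upper triangular with $\Lambda_{jj}=\sigma_j$ and $\Lambda_{ij}=g_ig_j$ for $i<j$, and let $\phi(\tau)=g^Te^{-\tau\Lambda}$. Since $\Lambda+\Lambda^T=gg^T$,
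$$\int_t^\infty\phi(\tau)^T\phi(\tau)\,d\tau=e^{-t\Lambda^T}e^{-t\Lambda}.\tag{3.2}$$
Thus the entries of $\phi$ form an orthonormal basis of $\mathcal E$, the Takenaka–Malmquist basis.

The *time-dependent rational Krylov subspace* is the column space of $W^+(t)=[W_1(t),\dots,W_k(t)]$, where
$$\dot W_j=(A(t)-\sigma_jI)W_j+g_j\Big(C(t)-\sum_{i<j}g_iW_i\Big),\qquad W_j(0)=0.\tag{3.3}$$
For constant $C$ and constant stable $A$, these blocks tend to the low rank ADI blocks as $t\to\infty$. The limits span a rational Krylov subspace in the usual sense.

### 3.2. The method

We add a block $W^0$ for the initial value and a block $W^-$ for the initial layer, and write $W=[W^0,W^+,W^-]$. Set $\delta=e^{-5\ell}$ and
$$D=\operatorname{diag}(0_p,\ \Lambda\otimes I_q,\ 0_{kq}),\qquad G(t)=[\,0,\ g^T\otimes I_q,\ \phi(t)\otimes I_q\,].$$

> **Algorithm 1.**
>
> 1. Solve the linear equation
> $$\dot W=AW-WD+CG,\qquad W(0)=[Z,0,0].\tag{3.4}$$
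> 2. Solve the small linear equation
> $$\dot\Gamma=-D^T\Gamma-\Gamma D+G^TG+W^TSW,\qquad\Gamma(0)=\operatorname{diag}(I_p,\delta I_{2kq}).\tag{3.5}$$
> 3. Approximate $X(t)$ by $X_k(t)=W(t)\Gamma(t)^{-1}W(t)^T$.

The middle block of (3.4) is (3.3). The basis does not depend on $S$, and $\operatorname{rank}X_k(t)\le p+2kq$.

We also consider a *reduced method*, whose result is denoted by $\widehat X_k$. It keeps only the middle blocks of $W$, $D$ and $G$, and starts from $\Gamma(0)=I_{kq}$.

**Lemma 3.1 (Error formula).** *We have $\Gamma(t)\ge(\delta/3)I$ and*
$$\xi^T\big(X(t)-X_k(t)\big)\xi=\min\Big\{\|w-w^*\|_E^2+\delta\int_t^\infty\|f_+\|^2+\delta\|f_-\|_0^2\Big\}.\tag{3.6}$$
*The minimum is over $z\in\mathbb R^p$ and real $f_\pm\in\mathcal E$, with $w=(z,u)$ and $u(s)=f_+(t-s)+f_-(s)$. For the reduced method, $\Gamma(t)\ge I$, and (3.6) holds with $z=0$, $f_-=0$ and $\delta=1$.*

*Proof.* For $\eta=(z,\eta_+,\eta_-)$ put $f_\pm=(\phi\otimes I_q)\eta_\pm$ and $\eta(s)=e^{-(t-s)D}\eta$. Then $G(s)\eta(s)=u(s)$, and (3.4) gives $W(s)\eta(s)=x_w(s)$. By (3.5),
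$$\tfrac d{ds}\,\eta(s)^T\Gamma(s)\eta(s)=\|u\|^2+\|B^Tx_w\|^2.$$
Integrating and using (3.2), we find
$$\eta^T\Gamma(t)\eta=\|w\|_E^2+\delta\int_t^\infty\|f_+\|^2+\delta\|f_-\|_0^2.\tag{3.7}$$
Since $f_+(t-s)=u(s)-f_-(s)$ on $(0,t)$,
$$\|\eta\|^2\le\|z\|^2+2\int_0^t\|u\|^2+\int_t^\infty\|f_+\|^2+3\|f_-\|_0^2\le\frac3\delta\,\eta^T\Gamma(t)\eta .$$
Finally,
$$\xi^TX_k(t)\xi=\max_\eta\big\{2\xi^Tx_w(t)-\eta^T\Gamma(t)\eta\big\},\tag{3.8}$$
so (2.3) gives (3.6). The reduced method is treated in the same way; there (3.7) is at least $\|f_+\|_0^2=\|\eta_+\|^2$. ∎

### 3.3. Structure preserving properties of the approximation

The exact flow is positive and monotone [5]. The approximation behaves as follows.

**Theorem 3.2.** *For all $t$ we have $0\le\widehat X_k(t)\le X_k(t)\le X(t)$. Moreover, $X_k(0)=X_0$ and*
$$F(t,X_k)-\dot X_k=R_kR_k^T,\qquad R_k=C-W\Gamma^{-1}G^T\in\mathbb R^{n\times q}.\tag{3.9}$$

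*Proof.* The inequalities follow from Lemma 3.1. Put $P=W\Gamma^{-1}G^T$ and differentiate $W\Gamma^{-1}W^T$. The terms containing $D$ cancel, which leaves
$$\dot X_k=AX_k+X_kA^T+CP^T+PC^T-PP^T-X_kSX_k .$$
This is (3.9). ∎

**Theorem 3.3.** *Consider two equations (1.1) with the same $A(t)$. Suppose that $X_0\le\widetilde X_0$, $S(t)\ge\widetilde S(t)$, and $C(t)=\widetilde C(t)\Theta$ with a constant matrix $\Theta$, $\|\Theta\|\le1$. Apply Algorithm 1 to each equation, with its own basis and the same $\ell$. Then $X_k(t)\le\widetilde X_k(t)$.*

For constant $C$ and $\widetilde C$, the condition on them is equivalent to $Q\le\widetilde Q$.

*Proof.* Write $Z=\widetilde Z\Theta_0$ with $\|\Theta_0\|\le1$. The triple $(z,f_+,f_-)$ for the first equation and the triple $(\Theta_0z,\Theta f_+,\Theta f_-)$ for the second have the same trajectory. The value of (3.7) for the second is no larger. Apply (3.8). ∎

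**Remark 1.** Galerkin projection onto the data-dependent Krylov subspace lacks this property. Let $A$ be the lower shift matrix of order $k+1$, $Q=S=0$ and $X_0=e_1e_1^T$. For $\widetilde X_0=X_0+\epsilon I$ the projection is exact. Monotonicity would therefore force the Galerkin approximation to lie below $X(t)$. But for $t>0$ these are rank one matrices with different ranges.

**Remark 2.** Avoiding rank cuts matters, because their effect has no bound independent of $S$ that vanishes with the size of the cut. Take $A=Q=0$, $X_0=\operatorname{diag}(1,\epsilon)$ and $B=(1,\epsilon^{-1/2})^T$. Removing the eigenvalue $\epsilon$ changes $X(1)_{11}$ from $2/3$ to $1/2$. In particular, Theorem 6.1 in the arXiv version of [8] does not hold as stated.

## 4. A priori error analysis

### 4.1. Assumptions and bounds for the solution

Let $M,\omega\ge1$ and $0<\gamma<1$.

**(A1) Uniform parabolicity.** We have $\|Z\|\le M$. There is a real symmetric matrix $N\ge I$ such that, for $t\in\mathcal I$ and $v,v'\in\mathbb C^n$,
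$$\operatorname{Re}v^*A(t)v\le\omega\|v\|^2-\|v\|_N^2,\qquad|v^*A(t)v'|\le M\|v\|_N\|v'\|_N,$$
$$\|B(t)^Tv\|+\|C(t)^Tv\|\le M\|v\|_N^\gamma\|v\|^{1-\gamma}.$$

**(A2) Stabilizability and detectability.** There are measurable $L_1(t),L_2(t)$ of norm at most $M$ such that the transition matrices of $A+L_1B^T$ and $A+CL_2$ satisfy $\|U(t,s)\|\le Me^{-(t-s)/M}$ for $s\le t$.

The main theorem also requires the following.

**(A3) Analyticity.** For some $d>0$, the matrices $A,B,C$ extend holomorphically to $\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,\mathcal I)<d\}$, and (A1) holds there.

Assumption (A1) does not bound $\|A\|$, $\|B\|$ or $\|C\|$. It holds uniformly in the mesh for conforming discretizations of uniformly parabolic second order equations with bounded coefficients, written in an $L^2$-orthonormal basis. Then $\|\cdot\|_N$ is equivalent to the $H^1$ norm. The trace inequality admits Neumann or Robin control and boundary observation with $\gamma=1/2$. The time-varying rail problem of [11], whose diffusion coefficient is sinusoidal in time, is of this type. On a bounded interval, (A2) is automatic: take $L_1=L_2=0$ and $M\ge e^{(\omega+1)t_f}$.

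From now on, $K$ and $c$ denote positive constants that depend only on $M,\omega,\gamma$, and on $d$ when (A3) is assumed. We write $a\lesssim b$ for $a\le Kb$, and set
$$\beta=(1-\gamma)/2,\qquad\rho=2/\gamma>2.$$

Replacing $N$ by $N+KI$ and $\omega$ by $\omega+K$, we may assume that
$$\|B^Tv\|,\ \|C^Tv\|\le\tfrac12\|v\|_N.\tag{4.1}$$
Solutions of $\dot x=Ax+Cu$ and of (2.1) then satisfy
$$\tfrac d{ds}\|x\|^2+\|x\|_N^2\le2\omega\|x\|^2+\|u\|^2,\qquad-\tfrac d{ds}\|y\|^2+\|y\|_N^2\le2\omega\|y\|^2+\|v\|^2.\tag{4.2}$$
Multiplying the first inequality by $e^{2\omega(t-s)}$ and integrating gives
$$\|(0,u)\|_E^2\le2\int_0^te^{2\omega(t-s)}\|u(s)\|^2\,ds.\tag{4.3}$$

Let $X^a$ denote the solution of the DRE with $X^a(a)=0$. The next lemma is a dimension-independent form of the classical stability of the Riccati flow.

**Lemma 4.1.** *Assume (A1) and (A2).*

*(i) $\|X(t)\|\lesssim1$.*

*(ii) Let $Y$ solve the DRE on $[a,t]$ with $0\le Y(a)\le X(a)$. Its optimal trajectory with $\|\xi\|=1$ satisfies*
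$$\|y(s)\|\lesssim e^{-c(t-s)},\qquad\int_a^t\big(\|y\|_N^2+\|\dot y\|_{N^{-1}}^2\big)\lesssim1.$$

*(iii) $\|X(t)-X^a(t)\|\lesssim e^{-c(t-a)}$.*

*Proof.* (i) Choose $v=L_1^Ty$ in (2.1). By (A2), $y$ decays exponentially. By (4.1) and (4.2), the left side of (2.2), with $Y=X$ and $a=0$, is at most $K\|\xi\|^2$.

(ii) Since $Y\le X$, the optimal pair satisfies $\int(\|C^Ty\|^2+\|v\|^2)\lesssim1$. Let
$$-\dot y_1=(A^T-\omega I)y_1+Bv,\qquad y_1(t)=0.$$
As in (4.2), $\int\|y_1\|_N^2\le\int\|v\|^2$. The difference $y_2=y-y_1$ solves
$$-\dot y_2=(A+CL_2)^Ty_2-L_2^TC^T(y-y_1)+\omega y_1.$$
By (A2) and Young's convolution inequality, $\int\|y_2\|^2\lesssim1$. Thus $\int\|y\|^2\lesssim1$, and (4.2) gives
$$\sup\|y\|^2+\int\|y\|_N^2\le K_1\|y(t)\|^2$$
with $K_1\lesssim1$. Also $\|\dot y\|_{N^{-1}}\le M\|y\|_N+\|v\|$, which gives the integral bound.

The last display holds with any $r\in[a,t]$ as final time. Following Datko's argument [4], we obtain
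$$(t-s)\|y(s)\|^2\le K_1\int_s^t\|y(r)\|^2dr\le K_1^2\|y(t)\|^2.$$
So $\|y\|$ is at least halved over each backward step of length $4K_1^2$. This proves the exponential decay.

(iii) Use the optimal control of $X^a$ in (2.2) with $Y=X$. This gives $0\le\xi^T(X(t)-X^a(t))\xi\le y(a)^TX(a)y(a)$. Apply (i) and (ii). ∎

### 4.2. Approximation by exponential sums

Let $\operatorname{dist}_\nu(f)$ be the distance of $f$ from $\mathcal E$ in the norm $\|\cdot\|_\nu$. We allow complex coefficients. For real $f$ this makes no difference, since one can take real parts.

Given $w=(z,u)$, put $f(\tau)=u(t-\tau)$ for $\tau<t$ and $f(\tau)=0$ for $\tau>t$. In (3.6), choose $f_-=0$ and let $f_+$ be the best approximation of $f$ in $\|\cdot\|_\omega$. By (4.3),
$$\xi^T\big(X(t)-X_k(t)\big)\xi\le2\|w-w^*\|_E^2+5\operatorname{dist}_\omega(f)^2.\tag{4.4}$$
If $z=0$, the same bound holds for $\widehat X_k$.

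**Lemma 4.2.** *(i) Let $|\nu|\le\ell/2$, $\operatorname{Re}z\ge1$ and $0<\vartheta\le1$. Then*
$$\operatorname{dist}_\nu\big(e^{-(\nu+z)\tau}\big)=\frac{b(z)}{\sqrt{2\operatorname{Re}z}},\qquad b(z)\le1.$$
*Moreover, $b(z)\le e^{-\vartheta\ell/14}$ if $|z|\le2\ell$, or if $|z|\le2^{\ell+1}\ell$ and $\operatorname{Re}z\ge\vartheta|z|$.*

*(ii) For $f\in\mathcal E$ and $\epsilon>0$,*
$$\|f\|_0\le e^{2\epsilon(\ell+1)}\|f\|_{-\epsilon},\qquad\int_0^\infty\tau\|f\|^2d\tau\le2(\ell+1)\|f\|_0^2.$$

*Proof.* (i) Put $\sigma_j'=\sigma_j-\nu\in[\sigma_j/2,3\sigma_j/2]$. The Laplace transform maps the orthogonal complement of $e^{\nu\tau}\mathcal E$ in $L^2(0,\infty)$ onto the functions of the Hardy space $H^2$ that vanish at the $\sigma_j'$, with multiplicity. It maps $e^{-z\tau}$ to a reproducing kernel. This gives the classical distance formula, with
$$b(z)^2=\prod_j\Big|\frac{z-\sigma_j'}{z+\sigma_j'}\Big|^2\le\exp\Big(-\sum_j\frac{4\sigma_j'\operatorname{Re}z}{(|z|+\sigma_j')^2}\Big).$$
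If $|z|\le2\ell$, each of the $\ell^2$ terms with $\sigma_j=\ell$ is at least $1/(7\ell)$. In the remaining case, some shift $\sigma$ of the second group satisfies $\sigma\le|z|\le2\sigma$, and each of its $\ell$ terms is at least $\vartheta/7$.

(ii) It suffices to treat scalar $f$. Its Laplace transform is $P(z)/\prod(z+\sigma_j)$ with $\deg P<k$. Multiply it by $\prod(z+\sigma_j)/(z-2\epsilon-\sigma_j)$. This factor has modulus one on $\operatorname{Re}z=\epsilon$. On $\operatorname{Re}z=0$ its modulus is at least
$$\exp\Big(-2\epsilon\sum_j\sigma_j^{-1}\Big)\ge e^{-2\epsilon(\ell+1)}.$$
The product lies in $H^2(\operatorname{Re}z<\epsilon)$, so its $L^2$ norm on $\operatorname{Re}z=0$ is at most that on $\operatorname{Re}z=\epsilon$. Plancherel's theorem gives the first inequality. Squaring it and differentiating at $\epsilon=0$, where equality holds, gives the second. ∎

### 4.3. Error for measurable coefficients

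Our first bound needs no regularity of $A$ or $S$ in time. It therefore allows arbitrary switching.

**Theorem 4.3.** *Assume (A1), (A2), and $\|(C(t)-C(s))^Tv\|\le M|t-s|^\beta\|v\|_N$ for $|t-s|\le1$. Then*
$$\sup_{t\in\mathcal I}\|X(t)-X_k(t)\|\le Kk^{-c}.$$

Every positive Hölder exponent is covered, because $\gamma$ may be increased.

*Proof.* Since $0\le X_k\le X$ and $\|X\|\lesssim1$, we may assume $\ell\ge2\omega$. Let $\|\xi\|=1$, $T=\beta\log\ell/(2\omega+2)$ and $a=\max\{0,t-T\}$.

If $a=0$, take $w=w^*$. Otherwise let $y$ be the optimal trajectory of $X^a$, and take $w=(0,u)$ with $u=C^Ty$ on $[a,t]$ and $u=0$ before $a$. Lemma 2.2, applied on $[a,t]$ and on $[0,t]$, then gives
$$\|w-w^*\|_E^2=\xi^T(X(t)-X^a(t))\xi\lesssim e^{-cT}.$$
In both cases $f(\tau)=(C^Ty)(t-\tau)$ on $(0,t-a)$. We extend $f$ by zero to $\mathbb R$.

Let $0<\epsilon\le1$ and $\Delta y=y(\cdot+\epsilon)-y$ on $[a,t-\epsilon]$. By Lemma 4.1(ii),
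$$\int\|\Delta y\|^2\le\Big(\int\|\Delta y\|_{N^{-1}}^2\Big)^{1/2}\Big(\int\|\Delta y\|_N^2\Big)^{1/2}\lesssim\epsilon.$$
Hence $\|C^T\Delta y\|_{L^2}\lesssim\epsilon^\beta$ by (A1) and Hölder's inequality. The variation of $C$ contributes a term of the same order. Also $\|f\|_{L^\rho}\lesssim1$, so the $L^2$ norm of $f$ on any interval of length $\epsilon$ is at most $K\epsilon^\beta$. This controls the two end intervals, and altogether
$$\|f(\cdot+\epsilon)-f\|_{L^2(\mathbb R)}\lesssim\epsilon^\beta.$$

The function $\Phi(\tau)=e^{(\omega+1)\tau}f(\tau)$ satisfies the same estimate with an extra factor $e^{(\omega+1)T}$. Write $\Phi(\tau)=\int\widehat\Phi(r)e^{-ir\tau}dr$. For $|r|\ge\ell$, the average of $|e^{ir\epsilon}-1|^2$ over $0<\epsilon<2/\ell$ is at least one. By Plancherel's theorem, these frequencies have $L^2$ norm at most $Ke^{(\omega+1)T}\ell^{-\beta}$. To the frequencies $|r|<\ell$ we apply Lemma 4.2(i) with $z=1+ir$. This yields
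$$\operatorname{dist}_\omega(f)\lesssim e^{(\omega+1)T}\big(\ell^{-\beta}+\sqrt\ell\,e^{-\ell/14}\big)\lesssim\ell^{-\beta/2}.$$
The claim follows from (4.4). ∎

### 4.4. Error for analytic coefficients

We now state the main theorem.

**Theorem 4.4.** *Assume (A1)–(A3). There are $K,c>0$, depending only on $M,\omega,\gamma,d$, such that for every $k=2\ell^2$ and every $t\in\mathcal I$,*
$$\|X(t)-X_k(t)\|\le Ke^{-c\sqrt k},\tag{4.5}$$
$$\|X(t)-\widehat X_k(t)\|\le K\big(e^{-c\sqrt k}+e^{-ct}\big).\tag{4.6}$$
*In particular, the eigenvalues of $X(t)$, in decreasing order, satisfy $\lambda_{p+2kq+1}(X(t))\le Ke^{-c\sqrt k}$ uniformly in $t$.*

By (4.6), one may switch to the reduced method at $t=\ell$ without losing the root-exponential rate.

The proof is given in the appendix. The main difficulty is instability: the weight in (4.4) grows exponentially, and the optimal input need not decay fast enough to compensate. We replace it by the optimal input of a problem in which $Q$ is switched on by a steep analytic function. That input is nearly optimal and analytic, and it is negligible at the start of its time window.

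**Corollary 4.5.** *Under the assumptions of Theorem 4.3 or 4.4, suppose also that $\|S(t)\|\le M$, and let $\varepsilon_k=\sup_t\|X(t)-X_k(t)\|$. For $k\ge K$, the transition matrix of $A-X_kS$ is bounded by $Ke^{-c(t-s)}$. The cost of the feedback $v=-B^TX_ky$ exceeds the optimal cost by at most $K\varepsilon_k^2\|\xi\|^2$, on every horizon.*

*Proof.* Lemma 4.1(ii) gives the exponential bound for $A-XS$. By Grönwall's lemma it persists under the small perturbation $(X-X_k)S$. By (2.2), the excess cost is $\int\|B^T(X-X_k)y\|^2$. ∎

## 5. A posteriori error estimation and inexact integration

The factored residual gives an enclosure with no unknown constants. It requires one linear solve for each direction $\xi$.

**Theorem 5.1.** *Let $-\dot y=(A-X_kS)^Ty$ and $y(t)=\xi$. Then*
$$\xi^TX_k(t)\xi\le\xi^TX(t)\xi\le\xi^TX_k(t)\xi+\int_0^t\|R_k^Ty\|^2ds.$$
*The right side is exactly the cost of the feedback $v=-B^TX_ky$ in the full system.*

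*Proof.* Apply (2.2) with $Y=X_k$ and use (3.9). The cost of any control is at least $\xi^TX(t)\xi$. The lower bound is Theorem 3.2. ∎

In practice the large equation (3.4) is solved by a time integrator. Its error propagates as follows.

**Theorem 5.2.** *Suppose that $\|W-\widetilde W\|\le\varepsilon$ and $\|B^T(W-\widetilde W)\|\le\varepsilon$ on $[0,t]$. Carry out steps 2 and 3 with $\widetilde W$ in place of $W$. Put*
$$\varepsilon'=\varepsilon\sqrt{3(1+t)/\delta}\ \text{ for Algorithm 1},\qquad\varepsilon'=\varepsilon\sqrt{2\ell+2}\ \text{ for the reduced method}.$$
*The result is nonnegative. If $\varepsilon'\le1$, it differs in norm from the unperturbed result by at most $5\varepsilon'(1+\|X(t)\|)$.*

*Proof.* The lower bounds for $\Gamma$ in Lemma 3.1 did not use the term containing $S$, so they also hold for the perturbed matrix $\widetilde\Gamma$. The triangle inequality in (3.7) gives
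$$\big|\|\eta\|_\Gamma-\|\eta\|_{\widetilde\Gamma}\big|\le\varepsilon\Big(\int_0^t\|e^{-\tau D}\eta\|^2d\tau\Big)^{1/2}.$$
The integral is at most $t\|\eta\|^2$. For the reduced method, (3.2) and Lemma 4.2(ii) bound it by $\int_0^\infty\tau\|f_+\|^2\le(2\ell+2)\|\eta\|^2$.

For $\|\xi\|=1$ let $m=\max_{\eta\ne0}\xi^TW\eta/\|\eta\|_\Gamma$, so that $m^2=\xi^TW\Gamma^{-1}W^T\xi\le\|X(t)\|$. Define $\widetilde m$ likewise. The estimates above give $\widetilde m\le(1+\varepsilon')m+\varepsilon'$, and the same with $m$ and $\widetilde m$ exchanged. Hence $|\widetilde m-m|\le\varepsilon'(1+m)$ and
$$|\widetilde m^2-m^2|\le\varepsilon'(1+m)(1+3m)\le5\varepsilon'(1+m^2).\qquad∎$$

If Algorithm 1 is used for $t\le\ell$ and the reduced method afterwards, these amplification factors are bounded independently of the horizon.

## 6. Lower bounds for the rank

The following examples have $\mathcal I=[0,\infty)$, $n=2m+1$, $Z=0$, $B=0$ and $C=e_1$. Only $A$ depends on time. They satisfy (A1) and (A2) with constants independent of $m$.

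**Theorem 6.1.** *For every $m\ge1$ there are three such examples with the following properties.*

*(i) (A3) holds with $d=1$. For $t\ge2\pi\sqrt m$, every matrix of rank less than $2m$ has distance at least $e^{-18\sqrt m}$ from $X(t)$.*

*(ii) $A$ is 1-Lipschitz. For $t\ge2\pi$, every matrix of rank less than $2m$ has distance at least $\pi e^{-4\pi}m^{-5}$ from $X(t)$.*

*(iii) (A3) holds with $d=1$. If a constant matrix $V$ with $r$ orthonormal columns admits $Y(t)$ with $\sup_t\|X(t)-VY(t)V^T\|\le1/200$, then $r\ge m/200$.*

Thus Theorems 4.3 and 4.4 are optimal on their classes up to the value of $c$, and the subspace has to move with time. Part (ii) also shows that Lipschitz dependence on time does not suffice for the dimension-independent root-exponential decay known in the autonomous case [17].

*Proof.* For $0<\varrho\le1$ and $\varpi>0$ let
$$\psi(t)=\frac\varrho{\sqrt m}\big(\cos j\varpi t,\ \sin j\varpi t\big)_{j=1}^m\in\mathbb R^{2m},\qquad A(t)=\begin{bmatrix}-1&0\\ \psi(t)&-I\end{bmatrix}.$$
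For real $t$ we have $\|\psi\|=\varrho$. Hence $\|U(t,s)\|\le e^{-(t-s)/2}$ and $\|X(t)\|\le1$. For $|\operatorname{Im}\zeta|<1$ we have $\|\psi(\zeta)\|\le\varrho e^{m\varpi}$. With the parameters chosen below, the assumptions therefore hold for $N=I$, $M=4$ and $\omega=5$.

The lower right block of $X(t)$ is
$$X_{22}(t)=\int_0^te^{-2\tau}\Psi(\tau)\Psi(\tau)^Td\tau,\qquad\Psi(\tau)=\int_{t-\tau}^t\psi(s)\,ds.$$
For $t\ge2\pi/\varpi$, restrict the integral to one period and discard the constant Fourier mode of $\Psi$. Orthogonality gives
$$X_{22}(t)\ge\frac{\pi\varrho^2e^{-4\pi/\varpi}}{(m\varpi)^3}\,I_{2m}.$$
The choice $\varpi=m^{-1/2}$, $\varrho=e^{-\sqrt m}$ proves (i). The choice $\varpi=1$, $\varrho=1/m$ proves (ii).

For (iii) take $\varpi=1/m$, $\varrho=1$ and $\xi(t)=(0,\psi(t))$. Since $\psi(t)^T\psi(s)\ge\cos1>1/2$ for $|t-s|\le1$, we have
$$\xi(t)^TX(t)\xi(t)\ge e^{-2}/12>1/100,\qquad t\ge1.$$
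The mean of $\|V^T\xi(t)\|^2$ over a period is at most $r/(2m)$, and $\|Y(t)\|\le2$. So $\xi^TVYV^T\xi\le r/m$ at some $t\ge1$. It follows that $1/100-r/m\le1/200$. ∎

## 7. Conclusions and outlook

Rational Krylov approximation extends to nonautonomous Riccati equations once the subspace is allowed to move. The resulting method is positive, monotone in the sense of Theorem 3.3, and has a factored residual. For uniformly parabolic, stabilizable and detectable problems it converges uniformly in the dimension and in time. The rate is root-exponential for coefficients analytic in a strip, and algebraic for measurable $A$, $S$ and Hölder continuous $C$.

We have not optimized the constants or tested the method numerically. The shifts (3.1) and the parameter $\delta$ were chosen for the proofs. Adaptive shifts based on $R_k$ are a natural next step.

## Appendix A. Auxiliary lemmas and the proof of Theorem 4.4

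Assume (A1)–(A3), (4.1) and $\|\xi\|=1$. As before, we may assume $\ell\ge2\omega$. Fix
$$\alpha=\frac1{4M},\qquad\kappa=\tan\alpha,\qquad\lambda=4\omega+6,\qquad h=\min\Big\{\frac d2,\ \frac\pi{2\lambda},\ \frac{\cos\alpha}{8\omega(1+2/\kappa)}\Big\}.$$
For $a<b$ let
$$\Omega_{a,b}=\big\{s+ir:\ a\le s\le b,\ |r|\le\min\{\kappa(s-a),\,h,\,\kappa(b-s)\}\big\}.$$
We call the upper and lower halves of its boundary the *arches* over $[a,b]$.

**Lemma A.1.** *Let $[a,t]\subset\mathcal I$ and $T=t-a>0$. Let $\chi$ be holomorphic near $\Omega_{a,t}$, with $|\chi|\le1$ on $\Omega_{a,t}$ and $\chi>0$ on $[a,t]$. Let $Y$ solve the DRE on $[a,t]$ with $\chi Q$ in place of $Q$ and with $0\le Y(a)\le X(a)$. Then its optimal trajectory $y$ extends holomorphically to a neighbourhood of $\Omega_{a,t}$, and*
$$\|C^Ty\|_{L^\rho(\partial\Omega_{a,t})}\lesssim e^{(\omega+1)T}.$$

*Proof.* By (2.4), $y$ and $x=Yy$ solve
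$$\dot x=Ax+\chi CC^Ty,\qquad-\dot y=A^Ty-BB^Tx.$$
This linear system has holomorphic coefficients, so its solution extends. On the real axis $Y\le X$, so the optimal control has $L^2$ norm at most $K$. By (4.2) and Grönwall's lemma,
$$\|x(s)\|+\|y(s)\|\lesssim e^{\omega T},\qquad a\le s\le t.\tag{A.1}$$

Consider an arch over $[a',b']\subset[a,t]$ of length $l\le1/(8\omega)$, parametrized by arc length $r$. It lies in $\Omega_{a,t}$, and its tangent is $e^{i\theta}$ with $|\theta|\le\alpha$. By (A1) and the choice of $\alpha$,
$$\operatorname{Re}\big(e^{i\theta}v^*Av\big)\le\omega\|v\|^2-\tfrac34\|v\|_N^2.$$
Since $N$ is real, the same holds for $A^T$, and (4.1) also holds for $B^*$ and $C^*$. Therefore
$$\tfrac d{dr}\|x\|^2+\tfrac32\|x\|_N^2\le2\omega\|x\|^2+\tfrac12\|x\|_N\|y\|_N,$$
$$-\tfrac d{dr}\|y\|^2+\tfrac32\|y\|_N^2\le2\omega\|y\|^2+\tfrac12\|x\|_N\|y\|_N.$$
On the arch, put $m=\max\|x\|^2+\max\|y\|^2$ and $J=\int(\|x\|_N^2+\|y\|_N^2)\,dr$. Integrate the first inequality from $a'$ and the second from $b'$. Use each once for the maximum and once for the full integral. This gives
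$$m+\tfrac32J\le2\big(\|x(a')\|^2+\|y(b')\|^2\big)+4\omega lm+J.$$
By (A.1), $m+J\lesssim e^{2\omega T}$. Since $\|C^Ty\|^\rho\le M^\rho\|y\|_N^2\|y\|^{\rho-2}$, the $L^\rho$ norm of $C^Ty$ on the arch is at most $Ke^{\omega T}$.

The part of $\partial\Omega_{a,t}$ with $s_0\le\operatorname{Re}\zeta\le s_0+h$ lies on the two arches over
$$[a,t]\cap[s_0-h/\kappa,\ s_0+h+h/\kappa].$$
These have length at most $1/(8\omega)$ by the choice of $h$. At most $1+T/h$ such parts cover the boundary, and the claim follows. ∎

**Lemma A.2.** *There is $c_0\in(0,1/2]$, depending only on $M,\omega,\gamma,d$, with the following property. Let $\nu\in\{-1,\omega\}$, let $\Sigma$ be a union of segments in $\{s\pm i\min(\kappa s,h):0\le s\le T\}$, and let*
$$f(\tau)=\int_\Sigma\frac{e^{-(\nu+1)\tau}}{\zeta-\tau}\,\psi(\zeta)\,d\zeta,\qquad\tau>0.$$
*Then $\|f\|_\nu\lesssim e^T\|\psi\|_{L^\rho(\Sigma)}$ and $\operatorname{dist}_\nu(f)\lesssim e^{T-c_0\ell}\|\psi\|_{L^\rho(\Sigma)}$.*

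*Proof.* By symmetry it suffices to treat $\operatorname{Im}\zeta>0$. If $\operatorname{Re}\big(e^{i\theta}(\tau-\zeta)\big)>0$, then
$$\frac{e^{-(\nu+1)\tau}}{\tau-\zeta}=e^{i\theta}\int_0^\infty e^{re^{i\theta}\zeta}\,e^{-(\nu+z)\tau}\,dr,\qquad z=1+re^{i\theta}.$$
We insert this formula and apply Minkowski's integral inequality and Lemma 4.2(i).

On the horizontal part take $\theta=\pi/2$. Then $|e^{ir\zeta}|=e^{-rh}$, and $|z|\le2\ell$ for $r\le\ell$. The contribution to the distance is at most
$$\|\psi\|_{L^1}\int_0^\infty b(z)e^{-rh}dr\lesssim(1+T)\big(e^{-\ell/14}+e^{-h\ell}\big)\|\psi\|_{L^\rho}.$$

On the slanted part, $\arg\zeta=\alpha$. Take $\theta=(\pi-\alpha)/2$ and $\vartheta=\sin(\alpha/2)$. Then
$$\operatorname{Re}(e^{i\theta}\zeta)=-\vartheta|\zeta|,\qquad\operatorname{Re}z=1+\vartheta r\ge\vartheta|z|.$$
This part has bounded length, so Hölder's inequality gives
$$\int\|\psi(\zeta)\|e^{-\vartheta r|\zeta|}\,|d\zeta|\lesssim(1+r)^{-1+\gamma/2}\|\psi\|_{L^\rho}.$$
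For $r\le2^\ell$ we have $b(z)\le e^{-\vartheta\ell/14}$. The contribution is therefore at most
$$K\|\psi\|_{L^\rho}\int_0^\infty b(z)(1+r)^{-1-\beta}dr\lesssim\big(e^{-\vartheta\ell/14}+2^{-\beta\ell}\big)\|\psi\|_{L^\rho}.$$

This proves the bound for the distance. The same estimates with $b$ replaced by $1$ bound $\|f\|_\nu$. ∎

### Proof of Theorem 4.4

Put $T_\ell=c_0\ell/(2\omega+4)$. The claims are clear at $t=0$, so let $t>0$.

*Step 1: a nearly optimal analytic input.* Let $T=\min\{t,T_\ell\}$, $a=t-T$ and
$$\chi(t-\zeta)=\frac1{1+e^{\lambda(\zeta-T/2)}}.$$
For $|\operatorname{Im}\zeta|\le h$ the exponential has nonnegative real part. Hence
$$|\chi(t-\zeta)|\le\min\big\{1,\ e^{-\lambda(\operatorname{Re}\zeta-T/2)}\big\}.\tag{A.2}$$
Let $Y$ and $y$ be as in Lemma A.1, with $Y(a)=0$. Define $w=(0,u)$ by $u=\chi C^Ty$ on $[a,t]$ and $u=0$ before $a$.

Apply Lemma 2.2 on $[a,t]$ with $\sqrt\chi\,C$ in place of $C$. It shows that $x_w=Yy$ there, and that
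$$\xi^Tx_w(t)=\xi^TY(t)\xi=\int_a^t\big(\chi\|C^Ty\|^2+\|B^Tx_w\|^2\big)\ge\|w\|_E^2.$$
By (2.3) for the original problem, $\|w-w^*\|_E^2\le\xi^T(X(t)-Y(t))\xi$.

On $[t-T/4,t]$ we have $\chi\ge1-e^{-\lambda T/4}$. Comparing the minimal costs in (2.2) gives
$$Y(t)\ge(1-e^{-\lambda T/4})\,X^{t-T/4}(t).$$
Lemma 4.1 now yields
$$\|w-w^*\|_E^2\lesssim e^{-cT}.\tag{A.3}$$

*Step 2: approximation of this input.* Let $f$ be associated with $w$ as in (4.4). Put
$$\psi(\zeta)=\frac1{2\pi i}\,e^{(\omega+1)\zeta}\,(\chi C^Ty)(t-\zeta).$$
Cauchy's formula gives
$$f(\tau)=\oint_{\partial\Omega_{0,T}}\frac{e^{-(\omega+1)\tau}}{\zeta-\tau}\,\psi(\zeta)\,d\zeta$$
for $0<\tau<T$. The identity also holds for $\tau>T$, where both sides vanish. By Lemma A.1, $\|\psi\|_{L^\rho}\lesssim e^{(2\omega+2)T}$.

Let $\Sigma'$ consist of the two boundary segments that end at $T$. On them $\operatorname{Re}\zeta\ge T-h/\kappa$, so (A.2) gives
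$$\|\psi\|_{L^\rho(\Sigma')}\lesssim e^{(2\omega+2-\lambda/2)T}=e^{-T}.$$
The $\|\cdot\|_\omega$ norm of the kernel is at most $(\pi/|\operatorname{Im}\zeta|)^{1/2}$. This function has norm at most $K$ in $L^{\rho'}(\Sigma')$, because the conjugate exponent $\rho'$ is less than $2$. So $\Sigma'$ contributes at most $Ke^{-T}$ to $\operatorname{dist}_\omega(f)$.

Lemma A.2 applies to the rest of the contour. Since $(2\omega+4)T\le c_0\ell$,
$$\operatorname{dist}_\omega(f)\lesssim e^{-T}+e^{(2\omega+3)T-c_0\ell}\le2e^{-T}.$$
Together with (A.3) and (4.4), this gives
$$\|X(t)-\widehat X_k(t)\|\lesssim e^{-c\min\{t,T_\ell\}},$$
which proves (4.6). As $\widehat X_k\le X_k\le X$, it also proves (4.5) for $t\ge T_\ell$.

*Step 3: the initial interval.* Let $0<t<T_\ell$ and write $w^*=(z^*,u^*)$. Lemma A.1 with $\chi=1$ and $Y=X$ gives $\|u^*\|_{L^\rho(\partial\Omega_{0,t})}\lesssim e^{(\omega+1)t}$. Split the Cauchy integral
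$$u^*(s)=\frac1{2\pi i}\oint_{\partial\Omega_{0,t}}\frac{u^*(\zeta)}{\zeta-s}\,d\zeta$$
at $\operatorname{Re}\zeta=t/2$, and substitute $\zeta\mapsto t-\zeta$ in the right half. Then
$$u^*(s)=\varphi_-(s)+\varphi_+(t-s),\qquad0<s<t,$$
where both $\varphi_\pm$ have the form of Lemma A.2 with $\nu=-1$ and $T=t$. They are real by the symmetry of the contour. Their best approximations $f_\pm\in\mathcal E$ satisfy
$$\|\varphi_\pm-f_\pm\|_{-1}\lesssim e^{(\omega+2)t-c_0\ell},\qquad\|f_\pm\|_{-1}\lesssim e^{(\omega+2)t}.$$

We use $z=z^*$ and these $f_\pm$ in (3.6). Passing from $\|\cdot\|_{-1}$ to the norm of $L^2(0,t)$ costs a factor $e^t$, and (4.3) costs a factor $\sqrt2\,e^{\omega t}$. Hence
$$\|w-w^*\|_E\lesssim e^{(2\omega+3)t-c_0\ell}\le e^{-T_\ell}.$$
By Lemma 4.2(ii) with $\epsilon=1$, the remaining terms of (3.6) are at most
$$\delta\big(\|f_+\|_0^2+\|f_-\|_0^2\big)\lesssim e^{-5\ell}e^{4\ell}e^{(2\omega+4)t}\le e^{-\ell+c_0\ell}\le e^{-\ell/2}.$$
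Since $\ell=\sqrt{k/2}$, this proves (4.5) for $t<T_\ell$. ∎
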